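# Online Vector Bin Packing with Item Size Estimates: The Ratio is (1/4 + o(1))d for Every Relative Error 0 < δ < 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that you have to assign tomorrow's jobs to as few servers as possible. Each job needs processor time, memory, bandwidth and other resources, $d$ in total. You have a forecast of every demand, but you learn the true values only when a job arrives and must be placed. How good does the forecast have to be?

Gehnen and Usdenski formalized this situation for one resource: all sizes are announced in advance with a relative error of at most $\delta$. They asked how the competitive ratio depends on $\delta$, and what estimates achieve in higher dimensions. We show that, for every fixed $0<\delta<1$, the optimal asymptotic competitive ratio is $(1/4+o(1))d$ as $d\to\infty$, for deterministic and for randomized algorithms. Running time is not restricted.

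We prove three main results. First, no randomized algorithm has a ratio below $d/4$, however small $\delta>0$ is. Second, for every $\delta<1$ a deterministic algorithm has ratio $d/4+O(d^{2/3}/(1-\delta))$. It plans its bins with an approximately stable committee, a tool from voting theory. Third, if each item exceeds $1/2$ in at most one coordinate, the same algorithm has ratio $O(d^{2/3}/(1-\delta))$. On such lists, algorithms with no estimates, or with estimates of any positive additive error, have ratio $\Omega(d/\log d)$.

## 1 Introduction

In *online bin packing*, items arrive one at a time, and each must be assigned to a bin before the next one is seen. An algorithm is judged by its competitive ratio, which compares the number of bins it uses with the optimum. In *vector bin packing*, the size of an item has $d$ coordinates, and the capacity of a bin must be respected in each of them. This is a standard model for placing jobs on machines with several resources.

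Complete ignorance of the future is often too pessimistic. Gehnen and Usdenski [14] therefore introduced bin packing with *item size estimates*, where the whole list is announced beforehand and each true size deviates from its estimate by a relative error of at most $\delta$. For $d=1$, they proved a lower bound of $4/3$ for every $\delta>0$, an upper bound of $3/2$ for $\delta\le 1/35$, and a lower bound of $3/2$ for $\delta>41/43$. The goal they set is to find the optimal ratio as a function of $\delta$. They also ask whether and how estimates help in more dimensions.

Much more is at stake in that setting. Without estimates, the ratio grows almost linearly in $d$ [7, 8]. With exact estimates it is $1$, because the algorithm can compute an optimal packing in advance. One might expect a gradual transition between these extremes as $\delta$ grows.

We determine the ratio up to lower-order terms in $d$ and find no such transition. Write $\mu=(1+\delta)/(1-\delta)$. For every $d$ and every $0<\delta<1$, the optimal asymptotic competitive ratio $R(d,\delta)$, deterministic or randomized, satisfies

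$$\frac d4\;\le\;R(d,\delta)\;\le\;\frac d4+42\,\mu\,d^{2/3}.$$

Thus estimates that are correct to a millionth and estimates that are correct to a factor of a thousand give the same leading term.

The proofs also show which items profit from estimates. Call a coordinate in which an item exceeds $1/2$ a *peak*. Items with two peaks cause the term $d/4$. On lists with at most one peak per item, our algorithm has ratio at most $41\mu d^{2/3}$, while the ratio without estimates is $\Omega(d/\log d)$. The latter bound persists for estimates with an arbitrarily small *additive* error. In one dimension, Gehnen and Usdenski expect additive and relative errors to behave much alike. In high dimension, the two are polynomially apart on these lists.

After reviewing earlier work and fixing notation, we prove both lower bounds in Section 2. Section 3 presents and analyzes the algorithm PLANNED-COMMITTEE. In Section 4 we note that two of its components give the ratio $d/2+O(\sqrt d)$ without any estimates. Section 5 lists what remains open.

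### 1.1 Related Work

For classical online bin packing in one dimension, the optimal asymptotic ratio lies between $1.54$ and $1.58$ [4, 6]. In $d$ dimensions, Garey, Graham, Johnson and Yao [12] showed that FIRST-FIT, which puts each item into the first bin with enough room, has ratio $d+0.7$. More than forty years later, this was still reported as the best upper bound [7].

Azar, Cohen, Kamara and Shepherd [1] derived almost linear lower bounds on the absolute ratio from the online coloring bounds of Halldórsson and Szegedy [15]. For the asymptotic ratio, Balogh, Epstein and Levin [7] proved a deterministic lower bound of $\Omega(d/\log^2 d)$, and Bansal and Cohen [8] proved a randomized lower bound of $\Omega(d/\log^3 d)$.

These constructions express a conflict between two items by a huge entry in one and a tiny entry in the other, and we use the same device. Their adversaries decide during the input whether an entry is tiny or zero. Relative estimates with $\delta<1$ disclose this decision in advance, so a different construction is needed. In ours, every tiny entry is announced exactly, and the resulting bound has no logarithmic loss.

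### 1.2 Relaxed online computation

Estimates with bounded error have been studied for scheduling [2] and for the knapsack problem [13]. For bin packing, the closest work is [14], from which we take the model and the division of an algorithm into a planning phase and an update phase. In the related advice model, an oracle supplies a limited amount of exact information instead [10].

Bartal, Fiat and Leonardi [9] considered coloring an unknown part of a known graph. Our algorithm shares a basic idea with that setting: prepare some large groups in advance, and treat the remaining requests individually. In our case, however, an item has a continuum of possible sizes, and the size decides which groups are useful to it.

We choose the groups with the approximately stable committees of Jiang, Munagala and Wang [16], which build on the stable lotteries of Cheng, Jiang, Munagala and Wang [11]. Lemma 9 below is a special case of their work, and we include its proof for completeness.

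### 1.3 Preliminaries and Notation

**Definition 1 (Online Vector Bin Packing).** The input is a list $L$ of items $a$ with sizes $c(a)=(c_1(a),\dots,c_d(a))\in[0,1]^d$. A set of items *fits* into a bin if its sizes sum to at most $1$ in every coordinate. Each item must be assigned irrevocably to a bin before the next size is revealed. We write $A(L)$ for the number of bins used by an algorithm $A$, and $OPT(L)$ for the minimum possible number.

**Definition 2 (Estimates).** In the problem with *estimates of accuracy* $\delta\in(0,1]$, the algorithm first receives $\delta$ and a vector $c'(a)\in[0,1]^d$ for each item of the list, in order. It is guaranteed that

$$(1-\delta)\,c'_j(a)\le c_j(a)\le\min\{(1+\delta)\,c'_j(a),\,1\}\qquad\text{for all }a\text{ and }j.$$

For *additive estimates* with error $\varepsilon>0$, the guarantee is $|c_j(a)-c'_j(a)|\le\varepsilon$ instead.

The first guarantee is that of [14], applied to each coordinate. Estimates are of this relative kind unless we say otherwise.

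**Definition 3 (Competitive Ratio).** An algorithm $A$ is *$\rho$-competitive* if there is a constant $K$ with $\mathbb E[A(L)]\le\rho\cdot OPT(L)+K$ for every input. The constant may depend on $d$ and on the accuracy. The expectation is over the random choices of $A$, on which the input does not depend.

We let $R(d,\delta)$ be the infimum of the achievable ratios. All our statements about it hold whether or not randomization is allowed.

A *peak* of an item $a$ is a coordinate $j$ with $c_j(a)>1/2$. Items with no peak, exactly one peak, and at least two peaks are called *$I_0$-items*, *$I_1$-items* and *$I_2$-items*. These classes refer to the true sizes. Two items in the same bin never have a common peak. The *volume* of a nonnegative vector $x$ is $\operatorname{vol}(x)=\sum_j x_j$.

## 2 Lower Bounds

If an entry is announced as $1$, the algorithm knows that the item leaves at most $\delta$ of free space in this coordinate. It does not know the order of magnitude of that space, and so it cannot tell which tiny entries will fit. Our first bound uses only this uncertainty.

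### 2.1 Lower Bound of $d/4$ for arbitrarily precise estimates

**Theorem 4.** *For every $d\ge1$ and every $\delta>0$, no randomized algorithm with estimates of accuracy $\delta$ has a competitive ratio below $\lceil d/2\rceil/2$.*

Let $k=\lceil d/2\rceil$. The claim is trivial for $k\le2$, so assume $k\ge3$. We construct lists for which every optimal bin holds $k$ items, while an online algorithm can almost never add a third item to a bin.

The list has $k$ phases. Each item carries one *lock*, and one *key* for each of the other phases. Locks and keys are words, and a key *matches* a lock if it is a prefix of it. The estimates reveal all keys, while a lock is seen only when its item arrives.

**Locks and keys.** Fix an integer $q\ge2$. A *label* $y$ consists of one digit $y_{i,l}\in\mathbb Z_q$ for each pair $1\le i<l\le k$. There are $N=q^{k(k-1)/2}$ labels. For $1\le m\le k$, define a word of length $k-1$ by

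$$W_m(y)=(\,y_{m-1,m},\,y_{m-2,m},\dots,y_{1,m},\;\;y_{m,k},\,y_{m,k-1},\dots,y_{m,m+1}\,).$$

The adversary draws independent uniform *shifts* $s_1,\dots,s_k\in\mathbb Z_q$. Phase $h$ presents one item $(h,y)$ for each label $y$, in a fixed order. This item has the following lock and keys.

- Its lock is $W_h(y)$ with $s_h$ added to each of the first $h-1$ digits.
- For $m>h$, its key for phase $m$ is the prefix of $W_m(y)$ consisting of the digits $y_{i,m}$ with $h<i<m$. This prefix is empty if $m=h+1$.
- For $m<h$, its key for phase $m$ is the prefix of $W_m(y)$ that ends with the digit $y_{m,h}$.

The keys do not depend on the shifts, and the locks of phase $h$ depend on no shift other than $s_h$.

**Sizes.** We use two coordinates $m^+$ and $m^-$ for each phase $m$. If $d$ is odd, we delete the coordinate $1^-$, so the dimension is exactly $d$.

Let $\varepsilon=\min\{\delta,1/2\}$ and $M=q^{k-1}$. Read words of length $k-1$ as integers in $\{0,\dots,M-1\}$, written in base $q$ with the most significant digit first. The locks matched by a given key then form an interval of integers.

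An item of phase $h$ with lock $z$ has size

$$1-(k-1)\,\varepsilon k^{\,z-M}\ \text{ in }h^+,\qquad 1-(k-1)\,\varepsilon k^{-z-1}\ \text{ in }h^-.$$

If its key for phase $m\ne h$ corresponds to the interval $[\alpha,\beta]$, it has size

$$\varepsilon k^{\,\alpha-M}\ \text{ in }m^+,\qquad \varepsilon k^{-\beta-1}\ \text{ in }m^-.$$

All exponents are at most $-1$, so the lock entries lie in $(1-\varepsilon,1)$. We announce every lock entry as $1$ and every key entry exactly. These estimates are valid and do not depend on the shifts.

**Lemma 5.** *The sizes have the following properties.*

1. *Two items of the same phase do not fit together.*
2. *A set with one item from each phase fits into a bin if all its keys match the corresponding locks in the set.*
3. *If an item shares a bin with an item of phase $m\ge2$, then its key for phase $m$ matches the lock of that item.*

*Proof.* All items of phase $h$ have the peak $h^+$, which gives (1).

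Consider a lock $z$ of phase $m$ and a key for phase $m$ with interval $[\alpha,\beta]$. If $\alpha\le z\le\beta$, then in both $m^+$ and $m^-$ the key uses at most a $1/(k-1)$ fraction of the space left by the lock. This gives (2).

If $z<\alpha$, the key has size at least $k\cdot\varepsilon k^{z-M}$ in $m^+$, which exceeds the free space. If $z>\beta$, it has size at least $k\cdot\varepsilon k^{-z-1}$ in $m^-$, which again exceeds the free space. Both coordinates exist for $m\ge2$, so (3) follows. ∎

**Lemma 6.** *For every choice of the shifts, $OPT(L)=N$.*

*Proof.* Lemma 5(1) gives $OPT(L)\ge N$. For a label $x$ and a phase $h$, define the label $x^h$ by

$$x^h_{i,l}=\begin{cases}x_{i,l}&\text{if }i\le h\le l,\\ x_{i,l}+s_l&\text{otherwise.}\end{cases}$$

For each $h$, the map $x\mapsto x^h$ is a bijection. Hence the $N$ sets $B_x=\{(1,x^1),\dots,(k,x^k)\}$ partition the list.

Index the positions of $W_m$ by the pairs $(i,m)$ and $(m,l)$. The lock of $(m,x^m)$ has the digit $x_{i,m}+s_m$ at position $(i,m)$, and the digit $x_{m,l}$ at position $(m,l)$. Now consider the key of $(h,x^h)$ for phase $m$.

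- It contains position $(i,m)$ only if $h<i$ or $h>m$. In both cases its digit there is $x_{i,m}+s_m$.
- It contains position $(m,l)$ only if $m<h\le l$. In this case its digit there is $x_{m,l}$.

So all keys match, and $B_x$ fits into a bin by Lemma 5(2). ∎

The next lemma shows that putting two items together amounts to guessing every later shift.

**Lemma 7.** *If the items $(g,y)$, $(i,y')$ and $(l,y'')$ with $g<i<l$ share a bin, then $s_l=y_{i,l}-y'_{i,l}$.*

*Proof.* Since $i,l\ge2$, Lemma 5(3) applies to both of these phases. The key of $(g,y)$ for phase $l$ contains position $(i,l)$, because $g<i<l$. Comparing it with the lock of $(l,y'')$ gives $y_{i,l}=y''_{i,l}+s_l$.

The key of $(l,y'')$ for phase $i$ ends at position $(i,l)$. Comparing it with the lock of $(i,y')$ gives $y''_{i,l}=y'_{i,l}$. The two equations prove the claim. ∎

*Proof of Theorem 4.* Fix the random choices of the algorithm. Its packing at the start of phase $l$ is determined by $s_1,\dots,s_{l-1}$, and is therefore independent of $s_l$.

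At that time, at most $kN/2$ bins contain two or more items. By Lemma 5(1), these items come from different phases, and each such bin receives at most one item in phase $l$. By Lemma 7, it can receive one for at most one of the $q$ values of $s_l$.

Let $Z$ be the total number of items placed into a bin that already holds at least two items. Summing over the phases gives $\mathbb E[Z]\le k^2N/(2q)$. Since $kN\le 2A(L)+Z$, we obtain

$$\mathbb E[A(L)]\ge\frac k2\Big(1-\frac{k}{2q}\Big)N.$$

This remains true after averaging over the random choices of the algorithm. If the algorithm is $\rho$-competitive, Lemma 6 bounds the left side by $\rho N+K$. Dividing by $N$ and letting $q\to\infty$ yields $\rho\ge k/2$. ∎

The announced sizes also have additive error at most $\varepsilon$. Hence Theorem 4 holds for additive estimates of any positive error, and of course for algorithms without estimates.

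### 2.2 Lower Bound for one peak per item and additive errors

The previous construction needs two peaks to check a key from both sides. Section 3 will show that this is unavoidable when $\delta<1$. If the tiny entries can be hidden as well, one peak suffices for an almost linear bound.

The proof combines random conflicts in the spirit of [15] with the bisection technique for hiding whether an item is small or large, which is used in [3, 5, 7, 14].

**Theorem 8.** *Let $d\ge2$. Consider a randomized algorithm that receives no estimates, estimates of accuracy $\delta=1$, or additive estimates with any fixed positive error. Even on lists of $I_1$-items, its competitive ratio is at least*

$$\frac{d}{2\lceil\log_2 d\rceil+2}.$$

*Proof.* Fix $0<\varepsilon\le1/2$, no larger than the additive error if there is one. Let $N$ be a multiple of $2^d$. There are $d$ phases of $N$ items each, and we number the items $t=1,\dots,n$ with $n=dN$.

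For each item $t$ of phase $h$ and each $l>h$, draw an independent uniform bit $b_{t,l}$. For $1\le t\le(l-1)N+1$, put

$$z_{t,l}=\sum_{u<t}(1-2b_{u,l})\,2^{\,n-u},\qquad\text{and let}\qquad z_l=z_{(l-1)N+1,\,l}.$$

These are integers of absolute value less than $2^n$. Item $t$ of phase $h$ has size

- $0$ in each coordinate $l<h$,
- $1-(d-1)\,\varepsilon d^{\,z_h-2^n}$ in coordinate $h$,
- $\varepsilon d^{\,z_{t,l}-2^n}$ in each coordinate $l>h$.

This is an $I_1$-item, and its size depends only on the bits of earlier items. We announce $1$ in coordinate $h$ and $\varepsilon$ elsewhere. This estimate is valid both for $\delta=1$ and for additive error $\varepsilon$.

Let $t$ be an item before phase $l$. The difference $z_l-z_{t,l}$ is a signed sum of decreasing powers of two, so it has the sign of its first term. If $b_{t,l}=1$, then $z_{t,l}\ge z_l+1$, and $t$ fits with no item of phase $l$. If $b_{t,l}=0$, then $z_{t,l}<z_l$, and $t$ uses at most a $1/(d-1)$ fraction of the space that such an item leaves in coordinate $l$.

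*The optimum.* For every $\lambda\in\{0,1\}^d$, prepare $N/2^{d-1}$ bins named $\lambda$, which makes $2N$ bins in total. An item $t$ of phase $h$ may use a bin whose name satisfies $\lambda_h=0$ and $\lambda_l=b_{t,l}$ for all $l>h$. Each bin takes at most one item per phase.

Such a packing is feasible. If a bin contains an item of phase $l$, then $\lambda_l=0$, so all earlier items in it have bit $0$ for $l$. Otherwise its load in coordinate $l$ is at most $\varepsilon$.

In phase $h$, different bit patterns use disjoint sets of bins. Each pattern has $N/2^{d-h}$ bins available, which equals the expected number of items with that pattern. This number is binomial with standard deviation at most $\sqrt N$. Packing the surplus items alone therefore gives

$$\mathbb E[OPT(L)]\le 2N+d\,2^d\sqrt N.$$

*The algorithm.* Fix its random choices. Let $X_{r,l}$ count the nonempty bins at the start of phase $l$ that hold at least $r$ items and whose first $r$ items all have bit $0$ for $l$. In particular, $X_{0,l}\le A(L)$.

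For $r\ge1$ and an item $t$ before phase $l$, consider the event that $t$ becomes the $r$-th item of a bin whose earlier items all have bit $0$ for $l$. This event is independent of $b_{t,l}$, and it occurs for at most $X_{r-1,l}$ items $t$. Hence $\mathbb E[X_{r,l}]\le\mathbb E[X_{r-1,l}]/2$. For $r=\lceil\log_2d\rceil$, we get $\mathbb E[X_{r,l}]\le\mathbb E[A(L)]/d$.

At most $X_{r,l}$ items of phase $l$ enter a bin that already holds $r$ or more items. Counting all items gives

$$dN\le r\,\mathbb E[A(L)]+\sum_{l=1}^d\mathbb E[X_{r,l}]\le(r+1)\,\mathbb E[A(L)].$$

Average over the random choices of the algorithm, compare with the bound on the optimum, and let $N\to\infty$. ∎

## 3 The Planned Committee Algorithm for every accuracy below 1

We now present the deterministic algorithm PLANNED-COMMITTEE (PC). Throughout this section, $0<\delta<1$ and $\mu=(1+\delta)/(1-\delta)$. The algorithm knows the *lower estimate* $\underline c(a)=(1-\delta)c'(a)$ of each item, which satisfies

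$$\underline c(a)\le c(a)\le\mu\,\underline c(a)$$

in every coordinate.

A bin holds at most $d/2$ of the $I_2$-items, so packing them in pairs costs about $(d/4)\,OPT(L)$. To match Theorem 4, all other items must be packed at a cost of $o(d)\,OPT(L)$.

The $I_1$-items are the difficult ones. The free space in the peak of such an item is unknown, but it is a single number. Whatever its value, the item is better off in a group that puts less load on its peak. Each item can therefore rank all possible groups before its size is revealed, and we can hold an election among the groups.

### 3.1 The Algorithm

#### 3.1.1 Planning Phase

A *voter* is a pair $(a,p)$ of an item and a coordinate with $\mu\,\underline c_p(a)>1/2$. It represents the possibility that $a$ turns out to be an $I_1$-item with peak $p$. Let $U$ be the set of voters, and let $m=\max_j\sum_{a\in L}\underline c_j(a)$. Each coordinate occurs in at most $2\mu m$ voters, so

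$$m\le OPT(L)\qquad\text{and}\qquad |U|\le2\mu dm.\tag{1}$$

A *team* is a set $T$ of voters with distinct items and distinct coordinates, such that the lower estimates of its items fit into one bin. For a voter $v=(a,p)\in T$, let

$$D_v(T)=\mu\sum_{(b,p')\in T\setminus\{v\}}\underline c_p(b).$$

This bounds the true load that the other members can put on coordinate $p$. For $v\notin T$, let $D_v(T)=\infty$.

A *committee* is a set $\mathcal C$ of teams, which may overlap. We write $D_v(\mathcal C)=\min_{T\in\mathcal C}D_v(T)$, which is $\infty$ for the empty committee. A voter $v$ *prefers* a team $T$ to $\mathcal C$ if $D_v(T)<D_v(\mathcal C)$.

**Lemma 9 (after [11, 16]).** *For every real $r>0$, there is a committee $\mathcal C$ of at most $2r$ teams such that no team is preferred to $\mathcal C$ by more than $8|U|/r$ voters.*

*Proof.* Fix $U'\subseteq U$ and an integer $g\ge0$. We first find a distribution $\Delta$ on committees of at most $g$ teams such that

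$$\sum_{v\in U'}\Pr_{C\sim\Delta}\big[D_v(T)<D_v(C)\big]\le\frac{|U'|}{g+1}\qquad\text{for every team }T.\tag{2}$$

Consider the finite zero-sum game in which one player picks $C$, the other picks $T$, and the first pays the number of voters in $U'$ who prefer $T$ to $C$. Against any distribution of $T$, the first player can form $C$ from $g$ independent samples of that same distribution. By symmetry, a voter ranks $T$ strictly first among the $g+1$ samples with probability at most $1/(g+1)$. The minimax theorem now gives (2).

Call a voter $v\in U'$ *unlucky* for a committee $C$ if

$$\Pr_{C'\sim\Delta}\big[D_v(C')\ge D_v(C)\big]<\frac14 .$$

For $C\sim\Delta$, a fixed voter is unlucky with probability at most $1/4$. Indeed, let $\theta$ be the least value of $D_v(C)$ among the committees for which $v$ is unlucky, if there are any. All these committees satisfy $D_v(C)\ge\theta$, and this event has probability below $1/4$.

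Hence some committee $C$ of at most $g$ teams has at most $|U'|/4$ unlucky voters. If $v$ is not unlucky for $C$ and prefers $T$ to $C$, then $v$ contributes at least $1/4$ to the sum in (2). For each $T$, there are thus at most $4|U'|/(g+1)$ such voters.

We apply this repeatedly, starting with $U_0=U$. In round $i\ge0$, use $U'=U_i$ and $g=\lfloor r/2^i\rfloor$ to obtain a committee $C_i$, and let $U_{i+1}$ be its set of unlucky voters. Since $|U_i|\le|U|/4^i$, no voters remain after finitely many rounds.

The union $\mathcal C$ of the $C_i$ has at most $2r$ teams. A voter in $U_i\setminus U_{i+1}$ who prefers $T$ to $\mathcal C$ also prefers $T$ to $C_i$. So the number of voters who prefer $T$ to $\mathcal C$ is at most

$$\sum_{i\ge0}\frac{4|U|/4^i}{r/2^i}=\frac{8|U|}{r}.\qquad∎$$

**Algorithm 1: Planning phase of PC**

1. Compute $m$, the voters and the teams from the estimates.
2. If there are no voters, let $\mathcal C$ be empty. Otherwise, find by exhaustive search a committee $\mathcal C$ as in Lemma 9 for $r=4\mu d^{1/3}m$.

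By (1), the chosen committee satisfies

$$|\mathcal C|\le8\mu d^{1/3}\,OPT(L),\qquad\text{and at most }4d^{2/3}\text{ voters prefer any given team to }\mathcal C.\tag{3}$$

#### 3.1.2 Update Phase

The true sizes of a team may sum to $\mu$ in a coordinate, so a team may need several bins. We split it online with the following subroutine, which also packs the $I_0$-items. It takes vectors in $[0,1/2]^d$ and has a parameter $\tau>0$. A nonempty bin is *open* while the total volume of its vectors is less than $\tau$. Choosing bins by inner products is a familiar heuristic in vector packing [17].

**Algorithm 2: OVERLAP-FIT, on arrival of a vector $x$**

1. If $\operatorname{vol}(x)\ge\tau$, put $x$ into a new bin.
2. Otherwise, put $x$ into the first open bin whose load vector $b$ satisfies $\langle b,x\rangle\le\operatorname{vol}(x)/(8\tau)$. If there is none, put $x$ into a new bin.

PC runs one copy of OVERLAP-FIT for the $I_0$-items and one for each team of $\mathcal C$, all with $\tau=d^{1/3}/(8\mu)$. It also runs one copy of FIRST-FIT. Each copy has its own bins.

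**Algorithm 3: Update phase of PC, on arrival of an item $a$**

1. If $a$ is an $I_2$-item, pack it with FIRST-FIT.
2. If $a$ is an $I_0$-item, pack it with the copy of OVERLAP-FIT for $I_0$-items.
3. If $a$ is an $I_1$-item with peak $p$, then $v=(a,p)$ is a voter.
   - If $D_v(\mathcal C)\le1-c_p(a)$, choose $T\in\mathcal C$ with $D_v(T)=D_v(\mathcal C)$. Give the copy for $T$ the vector $c(a)$ with its $p$-th entry replaced by $0$, and put $a$ into the bin that this copy selects.
   - Otherwise, call $a$ a *stray* and give it a bin of its own.

**Theorem 10.** *For every $d\ge1$ and $0<\delta<1$, PLANNED-COMMITTEE produces a feasible packing with*

$$PC(L)\le\Big(\frac d4+42\mu d^{2/3}\Big)OPT(L)+1.$$

*If no item of $L$ has more than one peak, then $PC(L)\le41\mu d^{2/3}\,OPT(L)+1$.*

We begin the proof with the subroutine.

**Lemma 11.** *Suppose that OVERLAP-FIT receives vectors in $[0,1/2]^d$ of total volume $V$ whose sum is at most $\Lambda$ in every coordinate. Then its packing is feasible and has at most $V/\tau+8\tau\Lambda+1$ bins.*

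*Proof.* A bin with one vector is feasible. Consider a bin that receives $x^1,\dots,x^n$ in this order, with $n\ge2$. Its volume is below $2\tau$, since it was open before $x^n$ arrived and $\operatorname{vol}(x^n)<\tau$. Summing the conditions of step 2 gives

$$\sum_{s<t}\langle x^s,x^t\rangle\le\frac{2\tau}{8\tau}=\frac14.$$

All entries lie in $[0,1/2]$, so the final load $b_j$ in coordinate $j$ satisfies

$$b_j^2=\sum_t(x^t_j)^2+2\sum_{s<t}x^s_jx^t_j\le\frac{b_j}{2}+\frac12.$$

Thus $(b_j-1)(b_j+1/2)\le0$, which means $b_j\le1$.

At most $V/\tau$ bins have volume at least $\tau$. The number of open bins grows only when step 2 starts a new bin. Suppose that this happens for a vector $x$ while $r\ge1$ bins are open. All of them reject $x$, so $x\ne0$ and

$$r\cdot\frac{\operatorname{vol}(x)}{8\tau}<\sum_{b\text{ open}}\langle b,x\rangle\le\Lambda\operatorname{vol}(x).$$

Hence $r<8\tau\Lambda$, and there are never more than $8\tau\Lambda+1$ open bins. ∎

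The copies for the teams do not see the peaks, so we must check that these cause no overflow.

**Lemma 12.** *Every bin packed by PC is feasible.*

*Proof.* By Lemma 11, only the bins of a team $T\in\mathcal C$ need an argument. Fix such a bin and a coordinate $j$. If no item in the bin has peak $j$, the true load in $j$ equals the load seen by OVERLAP-FIT, and it is at most $1$.

Suppose that an item $a$ in the bin has peak $j$, and let $v=(a,j)$. Every item in the bin occurs in $T$, since its value $D(T)$ is finite. The true load of the other items in coordinate $j$ is therefore at most $D_v(T)$. By step 3 of Algorithm 3, $D_v(T)\le1-c_j(a)$. ∎

The next lemma is the central step. Many strays in one optimal bin would form a team that too many voters prefer to the committee.

**Lemma 13.** *Each bin of an optimal packing contains at most $16\mu d^{2/3}$ strays.*

*Proof.* Let $S$ be the set of strays in one optimal bin. For $a\in S$, let $p(a)$ be its peak, let $v(a)=(a,p(a))$, and let $\sigma(a)=1-c_{p(a)}(a)$. Since $S$ fits into a bin, the voters of any subset of $S$ form a team, and

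$$\sum_{b\in S\setminus\{a\}}\underline c_{p(a)}(b)\le\sigma(a)\qquad\text{for all }a\in S.$$

Form $S'\subseteq S$ by selecting each item independently with probability $1/(2\mu)$, and put

$$Y_a=\mu\sum_{b\in S'\setminus\{a\}}\underline c_{p(a)}(b).$$

Then $\mathbb E[Y_a]\le\sigma(a)/2$, so $\Pr[Y_a\le\sigma(a)]\ge1/2$ by Markov's inequality. This also holds if $\sigma(a)=0$, because then $Y_a=0$. Moreover, $Y_a$ is independent of whether $a$ itself is selected. The set

$$S''=\{a\in S':Y_a\le\sigma(a)\}$$

therefore has expected size at least $|S|/(4\mu)$. Fix an outcome with $|S''|\ge|S|/(4\mu)$.

Let $T=\{v(a):a\in S''\}$. Every $a\in S''$ satisfies

$$D_{v(a)}(T)\le Y_a\le\sigma(a)<D_{v(a)}(\mathcal C),$$

where the last inequality holds because $a$ is a stray. So all members of $T$ prefer $T$ to $\mathcal C$. By (3), $|S|/(4\mu)\le|T|\le4d^{2/3}$. ∎

For the $I_2$-items, a standard counting argument suffices.

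**Lemma 14.** *If at most $t$ items of a list $L'$ fit into one bin, then FIRST-FIT packs $L'$ into at most $\frac{t+1}{2}\,OPT(L')$ bins.*

*Proof.* Suppose that $s$ bins of FIRST-FIT end up with exactly one item. No two of these items fit together, as otherwise the later one would not have started a new bin. Hence $s\le OPT(L')$. All other bins hold at least two items, so there are at most $(|L'|+s)/2$ bins in total. Finally, $|L'|\le t\cdot OPT(L')$. ∎

*Proof of Theorem 10.* Feasibility is Lemma 12. Write $OPT=OPT(L)$. We apply Lemma 11 to all copies of OVERLAP-FIT and count as follows.

- Together, the copies receive volume at most $d\cdot OPT$. Their terms $V/\tau$ sum to at most $8\mu d^{2/3}\,OPT$.
- The copy for $I_0$-items has $\Lambda\le OPT$. Its remaining terms are at most $8\tau\,OPT+1\le\mu d^{2/3}\,OPT+1$.
- The copy for a team has $\Lambda\le\mu$, since the lower estimates of the team fit into one bin. Its remaining terms are at most $8\tau\mu+1\le2d^{1/3}$. By (3), they sum over all teams to at most $16\mu d^{2/3}\,OPT$.
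- By Lemma 13, the strays use at most $16\mu d^{2/3}\,OPT$ bins.

So the $I_0$-items and $I_1$-items use at most $41\mu d^{2/3}\,OPT+1$ bins, which proves the second claim.

By Lemma 14 with $t=\lfloor d/2\rfloor$, the $I_2$-items use at most $(d/4+1/2)\,OPT$ bins. Since $1/2\le\mu d^{2/3}$, the first claim follows. ∎

Theorems 4 and 10 together give the main result.

**Corollary 15.** *For every $d\ge1$ and $0<\delta<1$, and for both deterministic and randomized algorithms,*

$$\frac d4\le R(d,\delta)\le\frac d4+42\,\frac{1+\delta}{1-\delta}\,d^{2/3}.$$

*In particular, $R(d,\delta)=(1/4+o(1))d$ as $d\to\infty$. This remains true if $\delta\in(0,1)$ depends on $d$, provided that $1/(1-\delta)=o(d^{1/3})$.*

## 4 Algorithm without Estimates

PC uses the estimates only for the $I_1$-items. Handing these items to FIRST-FIT gives an algorithm for the classical problem. For large $d$, its ratio is about half of the bound $d+0.7$ from [12].

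**Theorem 16.** *Online vector bin packing without estimates admits a deterministic algorithm with competitive ratio at most $(d+1)/2+4\sqrt{2d}$.*

*Proof.* Pack all items that have a peak with FIRST-FIT. At most $d$ of them fit into a bin, so by Lemma 14 they use at most $\frac{d+1}{2}\,OPT(L)$ bins. Pack the $I_0$-items separately with OVERLAP-FIT and $\tau=\sqrt{d/8}$. By Lemma 11, they use at most

$$\Big(\frac d\tau+8\tau\Big)OPT(L)+1=4\sqrt{2d}\cdot OPT(L)+1$$

bins. ∎

Together with Theorem 4, this shows that on unrestricted lists, estimates with any positive error improve the optimal ratio by a factor of at most $2+o(1)$.

## 5 Final Remarks and Open Questions

In high dimension, the leading term of the competitive ratio is the same for all accuracies $0<\delta<1$. Items with two peaks remain hard under nearly perfect estimates. Items with at most one peak become polynomially easier under very rough ones, provided that the error is relative.

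Our bounds are tight only as $d\to\infty$. They do not narrow the one-dimensional gap of [14], and the guarantee of Theorem 10 beats that of FIRST-FIT only for large $d$. It would be interesting to find the second-order term, where any dependence on a fixed $\delta$ must appear, and the right exponent of $d$ for lists with at most one peak per item. We have also made no attempt to implement the planning phase efficiently.

Without estimates, we have only placed the leading constant between $1/4$ and $1/2$. We therefore do not decide whether estimates improve it on unrestricted lists. The question rests on the $I_1$-items. If they can be packed with ratio $o(d)$ without estimates, which Theorem 8 does not exclude, then the classical constant is also $1/4$.

Finally, the election in Section 3 needs only that each request can rank the possible plans before its true value is known. Other online problems with estimates have this property when a single threshold decides whether a request can be served, and stable committees may be useful for them too.
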